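\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\lc}{lc}

\begin{document}
\title{Cofactors of Prescribed Degree for Linearizations of Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pencil $L(z)$ linearizes a matrix polynomial $P(z)$ of degree at most $\ell$
when there are unimodular \emph{cofactors} with $E(z)L(z)F(z)=\diag(P(z),I)$.
We ask what degrees the cofactors can have. For every $P$ over any field, every
linearization $L$, and all $a,b\ge\ell$, we give necessary and sufficient
conditions for the existence of cofactors with $\deg E\le a$ and $\deg F\le b$.
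The conditions compare the minimal indices and the orders at infinity of $L$
with those of $\diag(P,I)$. The threshold $\ell$ cannot be lowered in general.
When $P$ is square with nonsingular leading coefficient, we determine all
attainable pairs $(a,b)$, with no threshold. For the arrowhead pencils of a
square $P$ in the Lagrange and Hermite interpolational bases, with $\ell\ge1$,
we give closed-form cofactors of degrees at most $\ell-1$ and $\ell+1$. They
need no nonsingularity assumption, and no smaller bound on either degree holds
for all $P$.
\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification---}}
15A22, 15A21, 65F15, 65D05

\section{Introduction}
Let $\FF$ be a field and let $P(z)\in\FF[z]^{m\times n}$ have \emph{grade}
$\ell$, that is, degree at most $\ell$. Its eigenvalues are usually computed from
a \emph{linearization}: a matrix polynomial $L(z)$ of grade $1$, or pencil, such
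that
\begin{equation}\label{eq:lin}
E(z)L(z)F(z)=D(z):=\diag(P(z),I_s)
\end{equation}
for some $s\ge0$ and some unimodular \emph{cofactors} $E$ and $F$.
See~\cite{GLR} for the classical theory and~\cite{ACL} for bases other than the
monomials.

Corless, Rafiee Sevyeri and Saunders~\cite{CRS} used Hermite forms to find
cofactors for several bases. Their Theorem~5.1 treats the Lagrange pencil when
$P$ is nonsingular at every node. Their Theorems~5.2 and~5.3 show that cofactors
exist without that assumption, the latter by strict equivalence to a companion
pencil. Constructions for other large families of pencils are given
in~\cite{DLPV} and, more recently, in~\cite{DMQV}, which covers pencils having
$P$ as the Schur complement of a unimodular submatrix. For an arbitrary pencil,
cofactors exist exactly when $L$ and $P$ have the same finite elementary divisors
and the same left and right nullities~\cite[Theorem~4.1]{DDM}.

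Each construction bounds the degrees from above for its own family, and the
general criterion says nothing about degrees. In this paper we refine that
criterion. Theorem~\ref{thm:main} decides, for every linearization and all
$a,b\ge\ell$, whether \eqref{eq:lin} can be solved with $\deg E\le a$ and
$\deg F\le b$. We know of no earlier result of this kind.
Theorem~\ref{thm:generic} settles all $a$ and $b$ when $P$ is square with
nonsingular leading coefficient. Section~\ref{sec:interp} gives explicit
cofactors, of the least worst-case degrees, for the Lagrange pencil and for its
Hermite analogue, which \cite{CRS} left for future work.

\section{Definitions and Notation}
A square matrix polynomial is \emph{unimodular} if its determinant is a nonzero
constant. In \eqref{eq:lin}, $L$ and $D$ have size $M\times N$, where $M=m+s$ and
$N=n+s$, and rank $\rho$ over $\FF(z)$. We call a pair $(a,b)$ of nonnegative
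integers \emph{attainable} if \eqref{eq:lin} holds with unimodular $E$ of grade
$a$ and unimodular $F$ of grade $b$. A square $P$ is \emph{regular} if
$\det P\not\equiv0$.

The degree of a rational function is that of its numerator minus that of its
denominator. The degree of a matrix is the largest degree of an entry. The
\emph{proper} functions, those of degree at most $0$, form a discrete valuation
ring $\OO$. A matrix invertible over $\OO$ is \emph{biproper}. The \emph{leading
vector} of a rational vector $v\ne0$ is $\lc(v)=(z^{-\deg v}v)(\infty)$. For an
integer vector $\gamma$ we write $z^\gamma=\diag(z^{\gamma_1},z^{\gamma_2},\dots)$,
and $1_S$ is the indicator vector of a set $S$.

We use five published results. The first four hold over every field.

\begin{description}
\item[Orders at infinity~\cite{Var}.] For a rational matrix $G$ of rank $\rho$
there are biproper $B_1$, $B_2$ and unique integers
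$\nu_1(G)\le\dots\le\nu_\rho(G)$, the \emph{orders} of $G$, with
\begin{equation}\label{eq:SM}
B_1GB_2=\diag(z^{-\nu_1(G)},\dots,z^{-\nu_\rho(G)},0).
\end{equation}
Thus $\nu_1(G)=-\deg G$. If $z^qG$ is proper, then the rank of $(z^qG)(\infty)$
is the number of orders equal to $q$.

\item[Minimal indices~\cite{For}.] The polynomial right null vectors of a matrix
polynomial $G$ form a free module, which has a basis with linearly independent
leading vectors. The degrees $\eps_1(G)\le\eps_2(G)\le\cdots$ in any such basis
are the \emph{right minimal indices}. Among any $i$ linearly independent
polynomial null vectors, one has degree at least $\eps_i(G)$. The \emph{left
minimal indices} are $\eta_i(G)=\eps_i(G^T)$. Those of $D$, left and right, are
those of $P$.

\item[Index sum theorem~\cite{DDM}.] If $\delta(G)$ is the sum of the degrees of
the nonzero invariant factors of a matrix polynomial $G$, then
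\begin{equation}\label{eq:sum}
\sum_i\nu_i(G)+\sum_i\eps_i(G)+\sum_i\eta_i(G)=-\delta(G).
\end{equation}

\item[Kronecker's theorem~\cite{Die}.] Two pencils of the same size with the same
Smith form, orders and minimal indices are \emph{strictly equivalent}, meaning
that they differ by constant nonsingular left and right factors. For a pencil,
$\nu_i\ge-1$, and the positive numbers among the $\nu_i+1$ are the sizes of the
Jordan blocks at infinity.

\item[Gale--Ryser theorem~\cite{Gale,Ryser}.] Two lists $(w_i)$ and $(u_q)$ of
nonnegative integers with equal sums are the row sums and column sums of a
$0$--$1$ matrix if and only if, for every $j$, the $j$ largest $w_i$ add up to at
most $\sum_q\min(j,u_q)$.
\end{description}

Strictly equivalent linearizations have the same attainable pairs.

\section{Cofactors of Prescribed Degree}
Two small examples show what can force the degrees up. If $P$ is the $1\times1$
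zero matrix and
\[
L=\begin{bmatrix}0&0&0\\-1&z&0\\0&-1&z\end{bmatrix},
\]
then the first column of $F$ is a multiple of the null vector $(z^2,z,1)^T$, so
$b\ge2$. If $D=I_5$ and $L=I_5-zJ$, with $J$ a nilpotent Jordan block, then
$FE=L^{-1}$ has degree $4$, so $a+b\ge4$. Once $a,b\ge\ell$, null vectors and
behaviour at infinity are the only obstructions.

\begin{theorem}\label{thm:main}
Let $P\in\FF[z]^{m\times n}$ have grade $\ell\ge0$ and let $L$ be any
linearization of $P$. If $(a,b)$ is attainable then, for all $i$,
\begin{equation}\label{eq:cond}
\eta_i(L)\le\eta_i(P)+a,\qquad
\eps_i(L)\le\eps_i(P)+b,\qquad
\nu_i(L)\le\nu_i(D)+a+b.
\end{equation}
Conversely, if $a,b\ge\ell$ and \eqref{eq:cond} holds, then $(a,b)$ is
attainable.
\end{theorem}

The threshold is sharp. Take $\ell\ge1$, $P=(1,z^\ell)^T$ and $L=(1,0)^T$. Then
$\eta_1(L)=\nu_1(L)=0$ and $\nu_1(D)=-\ell$, so \eqref{eq:cond} holds for
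$a=\ell-1$ and every $b\ge1$. But $F$ is a constant scalar, so the first column
of $E$ is $P/F$ and has degree $\ell$. Transposing gives an example for $b$.

\subsection{Necessity}
Suppose that \eqref{eq:lin} holds with grades $a$ and $b$. Multiplication by $F$
takes independent polynomial null vectors of $D$ to independent null vectors of
$L$, and raises degrees by at most $b$. Hence $\eps_i(L)\le\eps_i(P)+b$. The
inequality for $\eta_i$ follows by transposition.

For a rational $M\times N$ matrix $G$ and an integer $q$, consider the
$\OO$-module
\[
\mathcal M_q(G)=(G\OO^N+z^{-q-1}\OO^M)\big/z^{-q-1}\OO^M .
\]
By \eqref{eq:SM}, its least number of generators is $\#\{i:\nu_i(G)\le q\}$.
Because $z^{-a}E$ and $z^{-b}F$ are proper, $\mathcal M_q(z^{-a-b}D)$ is a
homomorphic image of a submodule of $\mathcal M_q(L)$. Since $\OO$ is a principal
ideal domain, it needs no more generators than $\mathcal M_q(L)$. This holds for
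every $q$, so $\nu_i(L)\le\nu_i(z^{-a-b}D)=\nu_i(D)+a+b$. \qed

\subsection{Weighted factorizations}
For the converse we start from $D=I\cdot D\cdot I$ and gradually turn the middle
factor into a pencil. Weights record how much degree is still available in each
column of $E$ and each row of $F$.

A \emph{stage} consists of the following data.
\begin{itemize}
\item A factorization $D=EHF$ with $H$ polynomial and $E$, $F$ unimodular.
\item Nonnegative integer \emph{weights} $\alpha_1,\dots,\alpha_M$ and
$\gamma_1,\dots,\gamma_N$ such that column $i$ of $E$ has degree at most
$a-\alpha_i$ and row $j$ of $F$ has degree at most $b-\gamma_j$.
\item A basis $v_1,\dots,v_{N-\rho}$ of the module of polynomial right null
vectors of $H$ for which the vectors $\lc(z^\gamma v_k)$ are linearly
independent, and a basis with the same property for $H^T$ and $\alpha$.
\end{itemize}
The \emph{right indices} of the stage are the numbers $\deg(z^\gamma v_k)\ge0$,
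and the \emph{left indices} are defined in the same way. The \emph{orders} of the
stage are those of
\[
\hat H=z^{-\alpha}Hz^{-\gamma}.
\]
If all weights vanish, these are the minimal indices and the orders of $H$.

Let $\KK\subseteq\FF^N$ be the span of the $\lc(z^\gamma v_k)$. The vectors
$z^\gamma v_k$ are null vectors of $\hat H$, so
\begin{equation}\label{eq:K}
(z^q\hat H)(\infty)\,\KK=0\qquad\text{whenever $z^q\hat H$ is proper.}
\end{equation}
If $B_1\hat HB_2$ has the form \eqref{eq:SM}, then the proper null vectors of
$\hat H$ are the $\OO$-combinations of the last $N-\rho$ columns of $B_2$. By
comparing dimensions, $\KK$ is the span of the last $N-\rho$ columns of
$B_2(\infty)$.

The operation in the next lemma is the usual step of shifted column reduction;
see~\cite{BLV,MS}. We need its exact effect on a stage.

\begin{lemma}[Right step]\label{lem:step}
Let $S$ be a set of column positions with $\gamma_j\ge1$ for $j\in S$. Let
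$X=(x_{ij})$, $1\le i\le N$, $j\in S$, be a constant matrix whose rows in $S$
form the identity, with $x_{ij}=0$ whenever $\gamma_i>\gamma_j$. Suppose that
either
\begin{enumerate}
\item[(i)] $\range X\cap\KK=0$, or
\item[(ii)] $X$ is a single column, proportional to $\lc(z^\gamma v_k)$.
\end{enumerate}
Then there is a stage with the same $E$, $\alpha$ and left basis, and with
$\gamma'=\gamma-1_S$. Its right indices are unchanged, except that in case~(ii)
the $k$th falls by one. Moreover, if $B$ is biproper and the columns of
$B(\infty)$ in positions $S'$ span $\range X$, then
\begin{equation}\label{eq:step}
\hat H'=\hat HBz^{1_{S'}}B'\qquad\text{for some biproper $B'$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat U$ be the identity matrix with its columns in $S$ replaced by $X$, and
put $U=z^{-\gamma}\hat Uz^\gamma$. The hypothesis on $x_{ij}$ makes $U$
polynomial. Since $(U-I)^2=0$, it is unimodular with inverse $2I-U$. Put
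\[
H'=HU,\qquad F'=U^{-1}F,\qquad v_i'=U^{-1}v_i .
\]
The rows of $F$ in $S$ are unchanged. Any other row $F_i$ becomes
$F_i-\sum_{j\in S}x_{ij}z^{\gamma_j-\gamma_i}F_j$, which still has degree at most
$b-\gamma_i$. We also have
\[
\hat H'=\hat H\hat Uz^{1_S},\qquad
z^{\gamma'}v_i'=z^{-1_S}\hat U^{-1}z^\gamma v_i .
\]
The columns of $\hat Uz^{1_S}$ generate the $\OO$-module $\OO^N+zX\OO^{|S|}$. So
do those of $Bz^{1_{S'}}$, because $z(B-B(\infty))$ is proper. These two
nonsingular matrices therefore differ by a biproper right factor, which gives
\eqref{eq:step}.

Let $\pi$ be the linear map on $\FF^N$ that applies $\hat U^{-1}$ and then sets
the coordinates in $S$ to zero. Its kernel is $\range X$. If
$\lc(z^\gamma v_i)\notin\range X$, then $z^{\gamma'}v_i'$ has the same degree as
$z^\gamma v_i$, and its leading vector is $\pi(\lc(z^\gamma v_i))$. In case~(i)
this applies to every $i$, and the new leading vectors are independent.

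In case~(ii), write $S=\{j\}$. The same argument applies to all $i\ne k$ and
gives independent leading vectors with $j$th entry zero. The leading vector of
$\hat U^{-1}z^\gamma v_k$ is a multiple of the unit vector $e_j$. Dividing the
$j$th entry by $z$ thus lowers the degree by exactly one and leaves a leading
vector with nonzero $j$th entry. The new leading vectors are again independent.
\end{proof}

Transposition gives the \emph{left step}. It uses a set $T$ of row positions and
a constant matrix $Y$ whose columns in $T$ form the identity, and it replaces
$\alpha$ by $\alpha-1_T$. The next lemma lets us take a right step and a left
step together, at positions of our choice.

\begin{lemma}\label{lem:XY}
Let $\Lambda\in\FF^{M\times N}$, and let $S$ and $T$ be sets of column and row
positions with $u=|S|+|T|\le\rank\Lambda$. There are an $N\times|S|$ matrix $X$
whose rows in $S$ form the identity, a $|T|\times M$ matrix $Y$ whose columns in
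$T$ form the identity, and matrices $X'$, $Y'$, all over $\FF$, such that
\begin{equation}\label{eq:XY}
\begin{bmatrix}Y'\\Y\end{bmatrix}\Lambda\begin{bmatrix}X&X'\end{bmatrix}=I_u .
\end{equation}
\end{lemma}

\begin{proof}
Over any field, two subspaces of equal dimension in a finite-dimensional space
have a common complement. Indeed, no space is the union of two proper subspaces,
so we may repeatedly adjoin to both a vector lying in neither.

Let $\mathcal T\subseteq\FF^M$ be spanned by the $e_i$ with $i\in T$. Its
preimage under $\Lambda$ has codimension at least $\rank\Lambda-|T|\ge|S|$.
Enlarge the preimage to codimension exactly $|S|$, and take a common complement
$\mathcal A$ of it and of $\{x:x_j=0\text{ for }j\in S\}$. Then $\mathcal A$ has
a basis matrix $X$ of the required form, $\Lambda X$ has full column rank, and
$\Lambda\mathcal A\cap\mathcal T=0$.

In $\FF^M/\Lambda\mathcal A$, the image of $\mathcal T$ has dimension $|T|$, and
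the image of $\range\Lambda$ contains a subspace of dimension $|T|$. Let
$\mathcal B/\Lambda\mathcal A$ be a common complement of these two subspaces.
There is a $Y$ of the required form with kernel $\mathcal B$. Then $Y\Lambda X=0$
and $Y\Lambda$ has full row rank. Choose $Y'$ and $X''$ with $Y'\Lambda X=I$ and
$Y\Lambda X''=I$, and put $X'=X''-XY'\Lambda X''$.
\end{proof}

\subsection{Sufficiency}
Assume \eqref{eq:cond} and $a,b\ge\ell$. Write $\nu_i=\nu_i(L)$ and
\[
\sigma=a+b-\ell\ge\max(a,b).
\]
Start with $E=I$, $H=D$, $F=I$, all $\alpha_i=a$, all $\gamma_j=b$, and null space
bases of $D$ with independent leading vectors. This stage has left indices
$\eta_i(P)+a$, right indices $\eps_i(P)+b$, and orders $\nu_i(D)+a+b\ge\sigma$.
By \eqref{eq:cond}, each is at least the corresponding number for $L$.

Let $W$ be the sum of all weights, initially $Ma+Nb$. Since
$\delta(D)=\delta(L)$, equation \eqref{eq:sum} shows that
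\begin{equation}\label{eq:W}
W=(\text{sum of the orders and indices of the stage})
 -(\text{the same sum for }L).
\end{equation}
Every step below lowers both sides of \eqref{eq:W} by the same amount.

\paragraph{First phase.}
We lower each index to the corresponding minimal index of $L$, and the $i$th
order to $\max(\nu_i,\sigma)$, one unit at a time. Throughout this phase
$z^\sigma\hat H$ is proper. Let $B_1\hat HB_2$ have the form \eqref{eq:SM}, and
choose a vector $x$ as follows.
\begin{itemize}
\item To lower an order that exceeds $\sigma$, let $x$ be the corresponding
column of $B_2(\infty)$. Then $x\notin\KK$.
\item To lower the $k$th right index, which is then positive, let
$x=\lc(z^\gamma v_k)$. After a constant change of the last $N-\rho$ columns of
$B_2$, this $x$ is one of the last $N-\rho$ columns of $B_2(\infty)$.
\end{itemize}
In both cases $(z^\sigma\hat H)(\infty)x=0$. Among the positions with $x_j\ne0$,
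choose $j$ with $\gamma_j$ largest.

We claim that $\gamma_j\ge1$. Otherwise $z^\gamma x=x$, so
$z^\sigma z^{-\alpha}Hx$ vanishes at infinity. The $i$th entry of the polynomial
vector $Hx$ then has degree less than $\alpha_i-\sigma\le a-\sigma\le0$, and so
$Hx=0$. Write $x=\sum p_iv_i$ with polynomials $p_i$. Independence of the leading
vectors gives
\[
0=\deg(z^\gamma x)=\max_i\bigl(\deg p_i+\deg(z^\gamma v_i)\bigr).
\]
Thus $x$ is a constant combination of those $\lc(z^\gamma v_i)$ whose index is
zero. In the first case this contradicts $x\notin\KK$. In the second it
contradicts the independence of the leading vectors.

So Lemma~\ref{lem:step} applies with $S=\{j\}$ and $X=x/x_j$. By that lemma,
using $B=B_2$ in \eqref{eq:step}, the chosen order or index falls by one and the
others stay fixed. Left indices are lowered in the same way by left steps, using
$b\le\sigma$.

\paragraph{Second phase.}
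The indices are now correct and the orders are $\max(\nu_i,\sigma)$. We lower the
remaining orders in rounds $q=\sigma,\sigma-1,\dots,0$. Round $q$ must lower
\[
u_q=\#\{i:\nu_i<q\}
\]
orders from $q$ to $q-1$, and will take one unit from each of $u_q$ different
weights. We first show that the weights can be spent in this way.

Since $\nu_i\ge-1$, for $j\le\rho$ we have
\begin{equation}\label{eq:GR}
\sum_{q=0}^\sigma\min(j,u_q)=\sum_{i=1}^j\max(\sigma-\nu_i,0)
\ge j\sigma-\sum_{i=1}^j\nu_i\ge j\sigma .
\end{equation}
The last inequality holds because the $\nu_i$ are nondecreasing and, by
\eqref{eq:sum}, have sum at most zero. The equality in \eqref{eq:GR} for
$j=\rho$, together with \eqref{eq:W}, gives $\sum_qu_q=W$. No weight exceeds
$\max(a,b)\le\sigma$, so \eqref{eq:GR} gives the Gale--Ryser condition for
$j\le\rho$. For $j>\rho$ the condition holds because $\sum_q\min(j,u_q)=W$.

The following statement is therefore true for $q=\sigma$.
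\begin{quote}
$(\ast_q)$ The indices of the stage are the minimal indices of $L$, its orders
are $\max(\nu_i,q)$, and its $M+N$ weights are the row sums of a $0$--$1$ matrix
with column sums $u_0,\dots,u_q$.
\end{quote}
We now pass from $(\ast_q)$ to $(\ast_{q-1})$, for $q\ge0$.

Select $u_q$ largest weights among all $M+N$, breaking ties arbitrarily. We may
assume that the ones in column $q$ of the $0$--$1$ matrix lie in the selected
rows, by Ryser's interchange argument. Namely, if a selected row has a zero in
that column, then some unselected row has a one there. The selected row has at
least as large a sum, so in another column it has a one where the unselected row
has a zero. Switching these four entries preserves all row and column sums.

In particular, the selected weights are positive. Let them be $\gamma_j$ for
$j\in S$ and $\alpha_i$ for $i\in T$. The matrix $\Lambda=(z^q\hat H)(\infty)$
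has rank $\#\{i:\nu_i\le q\}\ge u_q$, so Lemma~\ref{lem:XY} supplies $X$, $X'$,
$Y$ and $Y'$.

Complete the outer factors in \eqref{eq:XY} to nonsingular constant matrices and
apply them to $z^q\hat H$. The leading $u_q\times u_q$ block of the result equals
$I$ at infinity, so it is biproper. Multiply the first $u_q$ rows by its inverse
and eliminate the off-diagonal blocks. This gives biproper $B_1$, $B_2$ and a
proper $G$ with
\[
B_1\,z^q\hat H\,B_2=\diag(I_{u_q},G).
\]
The first $u_q$ columns of $B_2(\infty)$ are those of $X$ followed by those of
$X'$. The first $u_q$ rows of $B_1(\infty)$ are those of $Y'$ followed by those
of $Y$.

Take the right step with $S$ and $X$, and then the left step with $T$ and $Y$.
The weight conditions of Lemma~\ref{lem:step} hold because the selected weights
are positive and largest. Case~(i) holds for the right step by \eqref{eq:K},
since $\Lambda X$ has full column rank. It holds for the left step because
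$Y\Lambda$ has full row rank and the right step changes neither $\alpha$ nor the
left basis. So no index changes. By \eqref{eq:step} and its transpose, the new
$z^q\hat H$ is, up to biproper factors,
\[
\diag(I_{|S|},zI_{|T|},I)\,\diag(I_{u_q},G)\,\diag(zI_{|S|},I_{|T|},I)
=\diag(zI_{u_q},G).
\]
Exactly $u_q$ orders have fallen from $q$ to $q-1$, and each selected weight has
fallen by one. Deleting column $q$ of the $0$--$1$ matrix gives $(\ast_{q-1})$.

At $(\ast_{-1})$ all weights are zero. We then have $D=EHF$ with $E$ of grade $a$
and $F$ of grade $b$, and $H$ has the orders and minimal indices of $L$. These
orders are at least $-1$, so $H$ is a pencil. It has the Smith form of $D$, which
is that of $L$. By Kronecker's theorem $H=ULV$ with constant nonsingular $U$ and
$V$, and $EU$, $VF$ are the required cofactors. This proves
Theorem~\ref{thm:main}. \qed

\section{Nonsingular Leading Coefficients}\label{sec:generic}
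From now on $P=\sum_{k=0}^\ell A_kz^k$ is $n\times n$ and $\ell\ge1$. Its
companion pencil is
\[
C(z)=\begin{bmatrix}
zA_\ell+A_{\ell-1}&A_{\ell-2}&\cdots&A_0\\
-I_n&zI_n\\
&\ddots&\ddots\\
&&-I_n&zI_n
\end{bmatrix}.
\]
For every $P$, the classical Horner construction gives cofactors $E_C$ and $F_C$
of grade $\ell-1$ for $C$, with $E_Ce=e$, where $e=[I_n,0,\dots,0]^T$;
see~\cite[Section~3.1]{CRS}. When $A_\ell$ is nonsingular, no linearization of
any size does better.

\begin{theorem}\label{thm:generic}
Let $A_\ell$ be nonsingular, let $L$ be any linearization of $P$, and let $k$ be
the size of its largest Jordan block at infinity ($k=0$ if there is none). Then
$(a,b)$ is attainable if and only if
\[
a\ge\ell-1,\qquad b\ge\ell-1,\qquad a+b\ge k-1 .
\]
\end{theorem}

\begin{proof}
The pencil $C$ has the same finite elementary divisors as $L$ and no Jordan block
at infinity. By Kronecker's theorem we may take $L=\diag(C,I-zJ)$, with $J$
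nilpotent of index $k$.

Suppose that the inequalities hold. For the first block use $E_C$ and $F_C$. The
second block, if present, linearizes the identity matrix, which has grade $0$.
Its orders are at most $k-1\le a+b$, so Theorem~\ref{thm:main} supplies cofactors
of grades $a$ and $b$ for it.

Conversely, let $(a,b)$ be attainable. The orders of $D$ are $-\ell$ or $0$, and
the largest order of $L$ is $k-1$. Hence \eqref{eq:cond} gives $a+b\ge k-1$.

The leading coefficient of $C$ is nonsingular and $I-zJ$ is unimodular, so every
polynomial vector is congruent to a constant vector modulo $L\FF[z]^N$.
Multiplying by $E$, we see that every polynomial vector is congruent to one of
grade $a$ modulo $D\FF[z]^N$. Apply this to $z^{\ell-1}e_1$ and keep the first
$n$ entries. If $a<\ell-1$, we obtain a polynomial vector $y$ with
$\deg(Py)=\ell-1$. This is impossible because $A_\ell$ is nonsingular. So
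$a\ge\ell-1$, and $b\ge\ell-1$ follows by transposition.
\end{proof}

For such $P$, every linearization of size $\ell n$ has $k=0$, so its least
attainable pair is $(\ell-1,\ell-1)$. This includes the three-term recurrence and
Bernstein linearizations studied in~\cite{CRS}.

\section{Lagrange and Hermite Interpolational Bases}\label{sec:interp}
We now turn to the arrowhead pencils of~\cite{ACL,CCR,CRS}. Smaller linearizations
in interpolational bases are constructed in~\cite{VMM,RVV,ABKMP}, and
Theorem~\ref{thm:main} applies to them too. For the Lagrange arrowhead pencil,
composing the strict equivalence of~\cite{CRS} with the companion cofactors given
there yields cofactors of degrees $\ell$ and $\ell+1$, expressed through a
Vandermonde matrix. The formulas below stay in the interpolational basis, allow
confluent nodes, and have the least worst-case degrees. The idea of using the
coefficients of the constant polynomial $1$ comes from~\cite{CCR}.

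Take distinct nodes $\tau_i\in\FF$ with confluencies $d_i\ge1$, where
$\sum d_i=\ell+1$. Vectors of length $\ell+1$ are indexed by pairs $(i,j)$ with
$0\le j<d_i$. Define the column $\beta$ of barycentric weights by
\[
w(z)=\prod_i(z-\tau_i)^{d_i},\qquad
\frac1{w(z)}=\sum_{i,j}\frac{\beta_{ij}}{(z-\tau_i)^{j+1}} .
\]
Let $\Theta$ be the Jordan matrix given by
$(\Theta x)_{ij}=\tau_ix_{ij}+x_{i,j+1}$, with $x_{i,d_i}=0$. Let $P_{ij}$ be the
coefficient of $(z-\tau_i)^j$ in the expansion of $P$ about $\tau_i$, and let
$\mathbf P$ be the block row of the $P_{ij}$. Up to signs and ordering, the
arrowhead pencil is
\begin{equation}\label{eq:arrow}
L(z)=\begin{bmatrix}0&-\mathbf P\\
\beta\otimes I_n&(zI-\Theta)\otimes I_n\end{bmatrix}.
\end{equation}

\subsection{Explicit cofactors}
Consider first the Lagrange case, in which every $d_i=1$. Write $w_i(z)$ for the
Lagrange basis polynomials. With $i$ indexing rows and $k$ indexing columns, the
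cofactors will be
\[
E=\begin{bmatrix}I_n&\Bigl[-\dfrac{P(z)-P(\tau_k)}{z-\tau_k}\Bigr]_k\\[2ex]
0&I\end{bmatrix},
\qquad
F=\begin{bmatrix}w&\Bigl[\dfrac{w}{z-\tau_k}\Bigr]_k\\[2ex]
\bigl[-w_i\bigr]_i&\Bigl[-\dfrac{w_i(z)-w_i(\tau_k)}{z-\tau_k}\Bigr]_{i,k}
\end{bmatrix}\otimes I_n .
\]
No value of $P$ is inverted, and $F$ does not depend on $P$.

In general, put $R=(zI-\Theta)^{-1}$. Let $g$ be the row with $g_{i0}=1$ and all
other entries zero, and let $Q$ be the block row with blocks
\[
Q_{ik}(z)=\frac{P(z)-\sum_{j\le k}P_{ij}(z-\tau_i)^j}{(z-\tau_i)^{k+1}} .
\]
Each $Q_{ik}$ is a matrix polynomial of grade $\ell-1$.

\begin{theorem}\label{thm:explicit}
For every $n\times n$ matrix polynomial $P$ of grade $\ell\ge1$, the matrices
\[
E=\begin{bmatrix}I_n&-Q\\0&I\end{bmatrix},\qquad
F=\begin{bmatrix}w&wgR\\-wR\beta&R-wR\beta gR\end{bmatrix}\otimes I_n
\]
are unimodular matrix polynomials of grades $\ell-1$ and $\ell+1$, and the pencil
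\eqref{eq:arrow} satisfies $ELF=\diag(P,I)$.
\end{theorem}

\begin{proof}
We omit the factors $\otimes I_n$. The nonzero entries of $R$ are
$R_{(i,j),(i,k)}=(z-\tau_i)^{j-k-1}$ for $j\le k$. Hence
$(gR)_{ik}=(z-\tau_i)^{-k-1}$, and
\[
gR\beta=1/w,\qquad Q=PgR-\mathbf PR .
\]
The polynomial $Q\beta=P/w-\mathbf PR\beta$ vanishes at infinity, so it is zero.
This gives the barycentric formula $\mathbf PR\beta=P/w$.

Now let
\[
Z=\begin{bmatrix}0&-g\\\beta&zI-\Theta\end{bmatrix}.
\]
A Schur complement gives $\det Z=w\,gR\beta=1$, and multiplication gives $ZF=I$.
So $F$ is polynomial and unimodular. It has grade $\ell+1$ because $R$ is proper.
The lower block rows of $L$ and $Z$ agree, and therefore
\[
LF=\begin{bmatrix}w\mathbf PR\beta&w\mathbf PR\beta gR-\mathbf PR\\0&I\end{bmatrix}
=\begin{bmatrix}P&Q\\0&I\end{bmatrix}.
\]
Multiplying by the unit triangular matrix $E$ removes $Q$.
\end{proof}

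\subsection{Optimality}
\begin{theorem}\label{thm:optimal}
Fix the nodes and confluencies, with $\ell\ge1$, and consider the pencils
\eqref{eq:arrow} of the $n\times n$ matrix polynomials $P$ of grade $\ell$.
\begin{enumerate}
\item A pair $(a,b)$ is attainable for every $P$ if and only if $a\ge\ell-1$ and
$b\ge\ell+1$.
\item If $\ell\ge3$, a pair $(a,b)$ is attainable for every regular $P$ if and
only if $a\ge\ell-1$ and $b\ge\ell-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, $a,b\ge\ell-1$ is necessary by Theorem~\ref{thm:generic}. If
$\det P\equiv0$, then by Theorem~\ref{thm:explicit} the polynomial null vectors
of $L$ are the vectors $F\bigl[\begin{smallmatrix}v\\0\end{smallmatrix}\bigr]$
with $v$ polynomial and $Pv=0$. Their first block is $wv$, so
$\eps_1(L)\ge\eps_1(P)+\ell+1$. Now \eqref{eq:cond} forces $b\ge\ell+1$. Together
with Theorem~\ref{thm:explicit}, this proves the first part.

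Let $P$ be regular and $\ell\ge3$. With $C$ and $e$ as in
Section~\ref{sec:generic}, consider the following variant of a block Kronecker
pencil~\cite{DLPV}, together with a left multiplier:
\[
\tilde L=\begin{bmatrix}C&ze&0\\0&I_n&zI_n\\0&0&I_n\end{bmatrix},\qquad
\tilde E=\begin{bmatrix}E_C&-ze&z^2e\\0&I_n&-zI_n\\0&0&I_n\end{bmatrix}.
\]
Since $E_Ce=e$, we have $\tilde E\tilde L\diag(F_C,I_{2n})=\diag(P,I)$. Both
cofactors have grade $\ell-1$, because $\ell\ge3$. The pencils $L$ and $\tilde L$
are regular, with the same size and Smith form. By Kronecker's theorem it is
enough to show that they have the same orders.

Each of them contains a square submatrix of size $(\ell+1)n$ equal to $z$ times a
biproper matrix. For $L$ this is $(zI-\Theta)\otimes I_n$. For $\tilde L$, delete
the first block column and the last block row; the coefficient of $z$ in what
remains is a permutation matrix. Block elimination with such a pivot uses only
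proper multipliers. So the orders of each pencil are those of its Schur
complement, together with $(\ell+1)n$ copies of $-1$.

For $L$ the Schur complement is $\mathbf PR\beta=P/w$. For $\tilde L$ it is
$z^{-\ell-1}P$, because the first $\ell+1$ block rows annihilate the block column
with entries
\[
I_n,\quad z^{-1}I_n,\quad\dots,\quad z^{1-\ell}I_n,\quad
-z^{-\ell}P,\quad z^{-\ell-1}P,
\]
and the last block row returns its last entry. The two complements differ by the
factor $z^{\ell+1}/w$, a unit of $\OO$, so their orders agree.
\end{proof}

\section{Concluding Remarks}
For $a,b\ge\ell$, the possible degrees of the cofactors of any linearization can
be read off from minimal indices and orders at infinity. The proof constructs the
cofactors over the ground field and does not enlarge the pencil. It involves rank
decisions, however, so unlike Theorem~\ref{thm:explicit} it does not give one
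formula valid for all $P$.

We have not determined the attainable pairs with $\min(a,b)<\ell$ for general
$P$. Theorem~\ref{thm:generic} does so when the leading coefficient is
nonsingular. In other cases the inequalities \eqref{eq:cond} remain necessary,
but the example after Theorem~\ref{thm:main} shows that further conditions can be
needed.

\end{document}
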